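# Ideal exceptional families of elements

Claude

*Autonomous unpublished manuscript*

**Abstract** Chiang proved that a vector complementarity problem in a Banach space $X$, all of whose truncations have weak solutions, has a weak solution or an exceptional family of elements. We ask whether the same alternative holds for ideal solutions. If $X$ is smooth or $\dim X\le 2$, it holds for every ordered range space $\mathcal Z$. For any other $X$ and finite dimensional $\mathcal Z$, it holds if and only if the ordering cone is simplicial. For separable $X$ and $\mathcal Z=\mathcal C(S)$ with $S$ compact, it holds if and only if $X$ is smooth, or $S$ is an F-space, or $X$ is finite dimensional and the faces of its dual ball satisfy an explicit condition. In particular, for a polyhedral norm on $\mathbb R^n$ and $\mathcal Z=\mathcal C[0,1]$, it holds exactly when $n\le4$.

**Keywords** Vector complementarity problems · Exceptional families of elements · Ideal solutions · Smooth norms · Riesz interpolation · F-spaces

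**Mathematics Subject Classification** 90C33 · 49J40 · 46A22 · 46B20

## 1 Introduction

All vector spaces below are real. The letter $X$ stands for a nonzero Banach space, and $\mathcal Z$ for a nonzero Hausdorff topological vector space ordered by a pointed closed convex cone $C$ with nonempty interior. Thus $z\le z'$ means $z'-z\in C$. The space of continuous linear operators from $X$ to $\mathcal Z$ is $L(X,\mathcal Z)$. For $r>0$ and $\Omega\subset X$, we put $\mathbb B_r=\{u\in X:\|u\|\le r\}$ and $\Omega_r=\Omega\cap\mathbb B_r$.

Let $T$ assign a nonempty subset of $L(X,\mathcal Z)$ to each point of a convex set $\Omega\subset X$. A pair $(x,y)$ with $x\in\Omega$ and $y\in T(x)$ is a *weak solution* for $(T,\Omega)$ if $\langle y,u-x\rangle\notin-\operatorname{int}C$ for all $u\in\Omega$. It is an *ideal solution* if
$$\langle y,u-x\rangle\in C\quad\text{for all }u\in\Omega .$$
For a closed convex cone $\Omega=\mathbb K$, the latter condition says that
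$$\langle y,x\rangle=0\quad\text{and}\quad\langle y,u\rangle\in C\ \text{ for all }u\in\mathbb K. \tag{1}$$
This is the strong form of the vector complementarity problem; see [7,17] for background.

Exceptional families go back to Smith [15] and to Isac, Bulavski and Kalashnikov [11]. For $\mathcal Z=\mathbb R$, a theorem of Bianchi, Hadjisavvas and Schaible [4] gives the following alternative: if all truncated problems $(T,\mathbb K_r)$ are solvable, then $(T,\mathbb K)$ has a solution or an exceptional family. Chiang [8, Theorem 3.1] extended this to weak solutions, for every $X$ and $\mathcal Z$.

Chiang's definition uses both solution concepts. A point of an exceptional family satisfies the ideal conditions (1) after a correction is added to $y$, but the correction is normal to a ball only in the weak sense. It is therefore natural to ask whether the alternative survives when everything is read in the ideal sense.

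The answer depends on the norm. The ideal alternative always holds if $X$ is smooth or $\dim X\le2$. For every other $X$ it forces an interpolation property on $\mathcal Z$, and for finite dimensional $\mathcal Z$ it is then equivalent to $C$ being simplicial (Theorem 3.1). In infinite dimensions a lattice order is not enough. Theorem 4.1 determines all pairs $(X,\mathcal C(S))$, with $X$ separable, for which the alternative holds.

The closest earlier work concerns Hahn–Banach theorems for operators. Sum rules for ideal normal cones are classical when $\mathcal Z$ is a Dedekind complete lattice [12]. Conversely, the Hahn–Banach theorem for all sublinear operators implies order completeness [5,16]. For separable domains, countable interpolation can replace completeness [1]. F-spaces play the corresponding role for norm preserving extensions into $\mathcal C(S)$; see [3,13]. Our positive results for simplicial cones and F-spaces adapt these known arguments. What we believe to be new are the converses for an arbitrary prescribed norm and the exact description of the norms that escape them.

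Section 2 turns the sum rule for a cone and a ball into a sandwich condition. Section 3 introduces ideal exceptional families and settles the case of finite dimensional $\mathcal Z$. Section 4 treats spaces of continuous functions.

## 2 Ideal dual cones

For a convex set $\Omega\subset X$ and $x\in\Omega$, the *ideal dual cone* of $\Omega$ at $x$ is
$$\Omega^+(x)=\{y\in L(X,\mathcal Z):\langle y,u-x\rangle\in C\text{ for all }u\in\Omega\}.$$
Given a closed convex cone $\mathbb K$ and a unit vector $x\in\mathbb K$, we consider the sum rule
$$\mathbb K_1^+(x)=\mathbb K^+(x)+\mathbb B_1^+(x). \tag{2}$$
The inclusion $\supset$ is always true.

The following notation is attached to a unit vector $x$ for the rest of the paper. Put $J(x)=\{j\in X^*:\|j\|=j(x)=1\}$. The space $X$ is *smooth* if all these sets are singletons. Fix $\sigma\in J(x)$, and let
$$V=\ker\sigma,\qquad p(v)=\max_{j\in J(x)}j(v)\quad(v\in V).$$
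Then $p$ is continuous, sublinear and nonnegative. The one-sided derivative of the norm at $x$ in the direction $v-tx$ is $p(v)-t$. We also write
$$\Delta=\{j\in V^*:j\le p\},\qquad \Delta(v)=\{j\in\Delta:j(v)=p(v)\}.$$
Restriction to $V$ maps $J(x)$ affinely and bijectively onto $\Delta$. In particular, if $J(x)$ is not a singleton, then $p(v)+p(-v)=1$ for some $v\in V$.

Consider the following condition.

**(H$_x$)** If $Q\subset V$ is a closed convex cone, $c\in C$, $A\in L(V,\mathcal Z)$, and $Av\le p(v)c$ for $v\in Q$, then there is $B\in L(V,\mathcal Z)$ with
$$Av\le Bv\ \ (v\in Q),\qquad Bv\le p(v)c\ \ (v\in V).$$

**Theorem 2.1** *Let $\|x\|=1$. The sum rule* (2) *holds for every closed convex cone $\mathbb K$ containing $x$ if and only if* (H$_x$) *holds.*

*Proof* Identify $y\in L(X,\mathcal Z)$ with the pair $(c,A)\in\mathcal Z\times L(V,\mathcal Z)$ determined by $\langle y,v-tx\rangle=tc-Av$. Let $Q$ be the closure of the projection of $\mathbb K$ to $V$ along $x$. We claim that
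$$y\in\mathbb K_1^+(x)\iff c\in C\text{ and }Av\le p(v)c\text{ for all }v\in Q. \tag{3}$$
If $u\in\mathbb K_1$, then $u-x=v-tx$ with $v\in Q$ and $t\ge p(v)$. This gives the implication from right to left.

Conversely, let $y\in\mathbb K_1^+(x)$. Testing with $u=0$ gives $c\in C$. If $v$ is the projection of a point of $\mathbb K$ and $t>p(v)$, then $x+\varepsilon(v-tx)\in\mathbb K_1$ for small $\varepsilon>0$. Hence $Av\le tc$, and (3) follows because $C$ is closed.

For $\mathbb K=X$, formula (3) describes $\mathbb B_1^+(x)$. By (1), the cone $\mathbb K^+(x)$ consists of the pairs $(0,A')$ with $A'\le0$ on $Q$. So the decompositions in (2) are exactly $(c,A)=(0,A-B)+(c,B)$, with $B$ as in (H$_x$). Finally, every closed convex cone $Q\subset V$ arises from $\mathbb K=Q+\mathbb R_+x$. □

The scalar case of (H$_x$) is a standard consequence of the Hahn–Banach theorem.

**Lemma 2.2** *Let $Q\subset V$ be a convex cone, $a\in V^*$ and $t\ge0$. If $a\le tp$ on $Q$, then $a\le tj$ on $Q$ for some $j\in\Delta$.*

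*Proof* The case $t=0$ is trivial, so we may take $t=1$. The function $v\mapsto\inf_{q\in Q}\{p(v+q)-a(q)\}$ is sublinear and lies between $-p(-v)$ and $p(v)$. Any linear minorant $j$ of it belongs to $\Delta$ and satisfies $j(-q)\le-a(q)$ for $q\in Q$. □

## 3 Ideal exceptional families of elements

Let $T$ be defined on a closed convex cone $\mathbb K$, with nonempty values. We call $\{x_r:r>0\}\subset\mathbb K\setminus\{0\}$ an *ideal exceptional family* for $(T,\mathbb K)$ if it has the following properties.

**IE1.** $\|x_r\|\to\infty$ as $r\to\infty$.

**IE2.** For each $r>0$ there are $y_r\in T(x_r)$ and a nonzero $\widehat y_r\in-\mathbb B^+_{\|x_r\|}(x_r)$ with $\widehat y_r+y_r\in\mathbb K^+(x_r)$.

This is the definition in [8], with the weak dual cone of the ball replaced by the ideal one. If $X$ is smooth, (3) shows that $\widehat y_r$ is the norming functional of $x_r$ times a vector of $C\setminus\{0\}$. One then recovers the classical definition, with a vector in place of the scalar multiplier.

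**The ideal alternative.** We say that $(X,\mathcal Z)$ satisfies the *ideal alternative* if the following holds for all $\mathbb K$ and $T$ as above: whenever every $(T,\mathbb K_r)$ has an ideal solution, $(T,\mathbb K)$ has an ideal solution or an ideal exceptional family.

We say that $\mathcal Z$ has *strict interpolation* if, whenever $b_k-a_i\in\operatorname{int}C$ for $i,k\in\{1,2\}$, some $z$ satisfies $a_i\le z\le b_k$ for all $i,k$. A cone in a finite dimensional space is *simplicial* if it is generated by a basis.

**Theorem 3.1**

(i) *If $X$ is smooth or $\dim X\le2$, then $(X,\mathcal Z)$ satisfies the ideal alternative for every $\mathcal Z$.*

(ii) *Let $X$ be nonsmooth with $\dim X\ge3$. If $(X,\mathcal Z)$ satisfies the ideal alternative, then $\mathcal Z$ has strict interpolation.*

(iii) *Let $X$ be nonsmooth with $\dim X\ge3$, and let $\dim\mathcal Z<\infty$. Then $(X,\mathcal Z)$ satisfies the ideal alternative if and only if $C$ is simplicial.*

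The proof rests on the next reduction. It also shows that every failure of the alternative is witnessed by a constant mapping, so that monotonicity or continuity assumptions on $T$ cannot repair it.

**Theorem 3.2** *The following statements are equivalent.*

(a) *$(X,\mathcal Z)$ satisfies the ideal alternative.*

(b) *The ideal alternative holds for constant single-valued mappings.*

(c) *Condition* (H$_x$) *holds at every unit vector $x$.*

*Proof* Clearly (a) implies (b).

Assume (b). Let $x\in\mathbb K$ be a unit vector and $y\in\mathbb K_1^+(x)$. The constant mapping $T\equiv y$ has the ideal solution $(rx,y)$ on each $\mathbb K_r$. If it has an ideal solution on $\mathbb K$, then $y(\mathbb K)\subset C$. Since also $\langle y,-x\rangle\in C$, we get $y\in\mathbb K^+(x)$.

Otherwise there is an ideal exceptional family. Normalizing one of its points gives a unit vector $x'\in\mathbb K$ and a decomposition $y=y_1+y_2$ with $y_1\in\mathbb K^+(x')$ and $y_2\in\mathbb B_1^+(x')$. Both vectors $\langle y_i,x-x'\rangle$ lie in $C$, while their sum lies in $-C$. Hence both vanish, so $y_1\in\mathbb K^+(x)$ and $y_2\in\mathbb B_1^+(x)$. This proves (2), and Theorem 2.1 gives (c).

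Assume (c). Let $(x_r,y_r)$ be an ideal solution for $(T,\mathbb K_r)$, and suppose that $(T,\mathbb K)$ has none. Then $\|x_r\|=r$, since otherwise $\mathbb K_r^+(x_r)=\mathbb K^+(x_r)$. The sum rule at $x_r/r$ gives $\widehat y_r\in-\mathbb B_r^+(x_r)$ with $\widehat y_r+y_r\in\mathbb K^+(x_r)$. As $y_r\notin\mathbb K^+(x_r)$, we have $\widehat y_r\ne0$. Thus (a) holds. □

*Proof of Theorem 3.1* (i) We check (H$_x$). If $X$ is smooth, then $p=0$ and $B=0$ works. Let $\dim V\le1$. For $Q=\{0\}$ take $B=0$, and for $Q=V$ take $B=A$. For a ray $Q=\mathbb R_+v$ take $B=j(\cdot)c$ with $j\in\Delta(v)$.

(ii) Choose $x$ and $v\in V$ with $p(v)+p(-v)=1$. Condition (H$_x$) is unchanged when a continuous linear functional is subtracted from $p$. Subtracting an element of $\Delta(-v)$, we may assume in this part that $p(v)=1$ and $p(-v)=0$.

Let $b_k-a_i\in\operatorname{int}C$ for all $i,k$. After a translation $a_1=0$. Write $a=a_2$, $b=b_2$ and $c=b_1$, and choose $\varepsilon>0$ so small that
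$$a+2\varepsilon c\le c,\qquad a+4\varepsilon c\le b,\qquad 2\varepsilon c\le b. \tag{4}$$
Since $\dim V\ge2$, there is $w\in V$, independent of $v$, with $p(\pm w)\le\varepsilon$. Let $Q$ be generated by $w+v$ and $w-v$. Take a continuous finite rank operator $A$ with
$$A(w+v)=a+\varepsilon c,\qquad A(w-v)=-b+\varepsilon c .$$
For $q=s(w+v)+t(w-v)$ with $s,t\ge0$, we have
$$Aq\le\big(\max\{s-t,0\}-\varepsilon(s+t)\big)c\le p(q)c .$$
The first inequality need only be checked at $(s,t)=(1,0),(1,1),(0,1)$, where it is (4). The second follows from sublinearity.

Let $B$ be given by (H$_x$), and put $z=Bv$. From $B(\pm v)\le p(\pm v)c$ we get $0\le z\le c$. Since $Bw\le\varepsilon c$, we also get
$$z\ge A(w+v)-Bw\ge a,\qquad -z\ge A(w-v)-Bw\ge-b .$$
So $z$ is the required element.

(iii) If $C$ is simplicial, apply Lemma 2.2 in each coordinate to obtain (H$_x$).

Conversely, assume the ideal alternative. Let $a_i\le b_k$ for $i,k\in\{1,2\}$, and fix $e\in\operatorname{int}C$. By (ii), there are $z_m$ with $a_i\le z_m\le b_k+e/m$. Order intervals in $\mathcal Z$ are compact, so a cluster point $z$ satisfies $a_i\le z\le b_k$. Thus $\mathcal Z$ has the Riesz interpolation property. In finite dimensions, a pointed closed generating cone with this property is simplicial [2, Chaps. 2 and 3]. □

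**Example 3.3** Give $X=\mathbb R^3$ the maximum norm. Let $\mathcal Z=\mathbb R^3$, $x=(1,1,0)$, and
$$\mathbb K=\{u:u_3\ge|u_1-u_2|\},\qquad C=\{u\in\mathbb K:u_1\le0,\ u_2\le0\}.$$
The cone $C$ is generated by $\mathbb K_1-x$, so the identity $I$ belongs to $\mathbb K_1^+(x)$. Suppose that $I=y_1+y_2$ as in (2). Both summands map $C$ into $C$, so each of the four extreme rays of $C$ consists of eigenvectors of $y_1$. Any three of these rays are independent, and hence $y_1$ is a multiple of $I$. Since $y_1x=0$, we get $y_2=I$. But $I\notin\mathbb B_1^+(x)$. By the proof of Theorem 3.2, the mapping $T\equiv I$ has neither an ideal solution on $\mathbb K$ nor an ideal exceptional family.

## 4 Spaces of continuous functions

In this section $S$ is a nonempty compact Hausdorff space, and $\mathcal Z=\mathcal C(S)$ has the supremum norm and the pointwise order. By the Kakutani–Krein theorem, this covers up to isomorphism all Banach lattices whose positive cone has an interior point.

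The space $S$ is an *F-space* if $\{f>0\}$ and $\{f<0\}$ have disjoint closures for every $f\in\mathcal C(S)$; see [10]. Seever [14] proved that this is equivalent to *countable interpolation*: if $f_n\le g_m$ in $\mathcal C(S)$ for all $n,m\in\mathbb N$, then some $z\in\mathcal C(S)$ satisfies $f_n\le z\le g_m$ for all $n,m$.

**Continuous chords.** A finite dimensional compact convex set $\Lambda$ has *continuous chords* if, whenever $j_k\to j$ in $\Lambda$ and $j'\in\Lambda$, there are numbers $t_k\to1$ with $j_k+t_k(j'-j)\in\Lambda$. A condition of this kind appears in Brown's work on metric projections [6]. Polytopes have continuous chords, as one sees by checking their defining inequalities one at a time.

**Tame spaces.** We call $X$ *tame* if $n=\dim X$ is finite and one of the following holds:

- $n\le3$;
- $n=4$, and $J(x)$ has continuous chords for every unit vector $x$;
- $n\ge5$, and the unit ball of $X^*$ has no face of dimension $k$ with $1\le k\le n-3$.

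Faces are not required to be exposed. The proper faces of the dual ball are exactly the faces of the sets $J(x)$.

**Theorem 4.1** *Let $X$ be nonsmooth.*

(i) *If $X$ is tame, then $(X,\mathcal C(S))$ satisfies the ideal alternative for every $S$.*

(ii) *If $X$ is not tame and $(X,\mathcal C(S))$ satisfies the ideal alternative, then $S$ is an F-space.*

(iii) *If $X$ is separable and $S$ is an F-space, then $(X,\mathcal C(S))$ satisfies the ideal alternative.*

An infinite compact metric space contains a convergent sequence of distinct points, so it is not an F-space. Theorems 3.1 and 4.1 therefore give the following.

**Corollary 4.2** *Let $S$ be infinite and metrizable. Then $(X,\mathcal C(S))$ satisfies the ideal alternative if and only if $X$ is smooth or tame. For a polyhedral norm on $\mathbb R^n$, this happens exactly when $n\le4$.*

We prepare the proof of Theorem 4.1 with three lemmas. In each of them a unit vector $x$ is fixed, and the notation is that of Sect. 2.

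**Lemma 4.3** *Let $X$ be tame, let $N\subset V^*$ be a closed convex cone, and put $D=\Delta+N$. There is a continuous mapping $\gamma:D\to\Delta$ with $a-\gamma(a)\in N$ for all $a\in D$.*

*Proof* Let $d=\dim V=n-1$, and give $V^*$ a Euclidean structure. If $N$ is pointed, its dual cone has nonempty interior. We can then choose $j_*\in V^*$ with $(j-j_*)\cdot\nu\ge0$ for all $j\in\Delta$ and $\nu\in N$, so that
$$|j+\nu-j_*|>|j-j_*|\qquad(j\in\Delta,\ \nu\in N\setminus\{0\}). \tag{5}$$
If $N$ is not pointed, put $j_*=0$. Let $\gamma(a)$ be the point of $\Phi(a)=\Delta\cap(a-N)$ nearest to $j_*$.

Suppose that $a_k\to a$ in $D$ and $\gamma(a_k)\to j$. Then $j\in\Phi(a)$. Since $\Delta$ is compact, continuity will follow once we show that $j=\gamma(a)$. For this it suffices to find $i_k\in\Phi(a_k)$ with $i_k\to\gamma(a)$, because then $|j-j_*|\le|\gamma(a)-j_*|$.

Let $G$ be the face of $D$ containing $a$ in its relative interior. Its preimage under addition is a face of $\Delta\times N$, hence a product $F\times N'$ of faces. Thus $G=F+N'$ and $\Phi(a)\subset F$. If $\dim F=0$, then $j=\gamma(a)$.

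If $\dim G\ge d-1$, then near $a$ the set $D$ coincides with the whole space, a closed half-space or a hyperplane. For large $k$ we can therefore write $a_k=(1-t_k)a+t_kb_k$ with $b_k\in D$ and $0\le t_k\to0$. Take $i_k=(1-t_k)\gamma(a)+t_k\gamma(b_k)$.

In the remaining case, $1\le\dim F\le\dim G\le n-3$. Tameness forces $n=4$. So $F$ is a segment, and the cone $N'$ is contained in the line $L$ through $0$ parallel to $F$. We claim that $j-\gamma(a)\in N$. This is clear if $N'=L$. If $N'=\{0\}$, then $j=\gamma(a)=a$. If $N'$ is a ray, then $N$ is pointed, because each nonempty face of $N$ contains $N\cap(-N)$. Now (5) excludes $\gamma(a)-j\in N'\setminus\{0\}$, and the claim follows.

Since $\Delta$ has continuous chords, there are $t_k\to1$ with $i_k=\gamma(a_k)+t_k(\gamma(a)-j)\in\Delta$. By the claim, $i_k\in\Phi(a_k)$ for large $k$, and $i_k\to\gamma(a)$. □

**Lemma 4.4** *Let $V=E\oplus W$, with $E$ finite dimensional and $W$ closed. Let $v_m=e_m+z_m$, where $e_m\in E$ and $(z_m)$ is bounded in $W$. Assume the following.*

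(a) *There are $h,g_m\in V^*$ with $g_m\to0$ weak-star, $h(v_m)=g_m(v_m)=1$, and $g_m(v_l)\le1/2$ for $l\ne m$.*

(b) *There are $j_m\in\Delta(v_m)$ whose restrictions to $E$ converge.*

(c) *There are $v\in V$ and $\alpha<\beta$ such that every $j\in\Delta(v_m)$ satisfies $j(v)\ge\beta$ if $m$ is even, and $j(v)\le\alpha$ if $m$ is odd.*

*If* (H$_x$) *holds for $\mathcal C(S)$, then $S$ is an F-space.*

*Proof* Choose $R>0$ with $|j(z_l)|\le R$ for all $j\in\Delta$ and all $l$. Let $P$ be the projection onto $E$ along $W$, and put
$$a_m=j_m\circ P-3Rh+\big(3R+j_m(z_m)\big)g_m .$$
This sequence is bounded and converges weak-star to some $a\in V^*$. Moreover,
$$a_m(v_l)-j_m(v_l)=-j_m(z_l)-3R+\big(3R+j_m(z_m)\big)g_m(v_l).$$
The right side is zero for $l=m$, and at most $R-3R+2R=0$ for $l\ne m$. Let $Q$ be the closed convex cone generated by the $v_l$. We obtain
$$a_m\le p\text{ on }Q,\qquad a\le p\text{ on }Q,\qquad a_m(v_m)=p(v_m).$$

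Let $f\in\mathcal C(S)$ with $|f|\le1$. Put $I_k=[2^{-k},2^{1-k}]$ for $k\ge1$. For $i\in\{0,1\}$, let $U_i$ be the union of the $I_k$ with $k\equiv i\pmod 2$. It is enough to show that $f^{-1}(U_i)$ and $f^{-1}(-U_{i'})$ have disjoint closures for each pair $i,i'$.

Number the intervals of $U_i$ by the even positive integers, and those of $-U_{i'}$ by the odd ones. Choose continuous functions $\chi_m:[-1,1]\to[0,1]$ with disjoint supports such that $\chi_m=1$ on the $m$th interval. Define
$$Au=a(u)\mathbf 1+\sum_m(a_m-a)(u)\,\chi_m\circ f\qquad(u\in V).$$
The coefficients tend to zero, so the series converges uniformly, and $A\in L(V,\mathcal C(S))$. Each value $(Au)(s)$ is a convex combination of $a(u)$ and one $a_m(u)$. Hence $Au\le p(u)\mathbf 1$ on $Q$.

Take $B$ from (H$_x$). For $s\in S$, the functional $B_s:u\mapsto(Bu)(s)$ lies in $\Delta$. If $f(s)$ is in the $m$th interval, then $B_s(v_m)\ge a_m(v_m)=p(v_m)$, so $B_s\in\Delta(v_m)$. By (c), the continuous function $Bv$ is at least $\beta$ on $f^{-1}(U_i)$ and at most $\alpha$ on $f^{-1}(-U_{i'})$. □

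Now let $V$ be finite dimensional, let $v_0,w\in V$ be independent, and put $E=\operatorname{span}\{v_0,w\}$. Let $F(v_0,w)$ be the set of points of $\Delta(v_0)$ at which $j(w)$ is largest. All its elements have the same restriction to $E$. We call a sequence $e_k=\xi_kv_0+\eta_kw$ *steep* if $\eta_k\to+\infty$ and $\xi_k/\eta_k\to+\infty$.

**Lemma 4.5** *Write $F=F(v_0,w)$.*

(i) *If $(e_k)$ is steep, $z\in V$ and $j_k\in\Delta(e_k+z)$, then every cluster point of $(j_k)$ lies in $F$.*

(ii) *There is a steep sequence $(e_k)$ such that $j(z)\ge\max_{i\in F}i(z)-1/k$ for all $z\in V$ and $j\in\Delta(e_k+z)$.*

(iii) *Let $(e_k^+)$ and $(e_k^-)$ be steep. Let $z^+,z^-$ lie in a complement $W$ of $E$, and let $h\in V^*$ vanish on $E$ and satisfy $h(z^\pm)=1$. Suppose that, for some $v\in V$, some $\alpha<\beta$ and all large $k$,*
$$j(v)\ge\beta\ \text{ on }\Delta(e_k^++z^+),\qquad j(v)\le\alpha\ \text{ on }\Delta(e_k^-+z^-).$$
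*If* (H$_x$) *holds for $\mathcal C(S)$, then $S$ is an F-space.*

*Proof* (i) Since $(e_k+z)/\xi_k\to v_0$, a cluster point $j$ lies in $\Delta(v_0)$. For $i\in F$ and large $k$,
$$0\le(j_k-i)(e_k+z)\le\eta_k(j_k-i)(w)+(j_k-i)(z).$$
Dividing by $\eta_k$ gives $j(w)\ge i(w)$.

(ii) By the formula for the directional derivative of $p$, the difference $p(\xi v_0+kw)-\xi p(v_0)$ tends to $k\max_{j\in\Delta(v_0)}j(w)$ as $\xi\to\infty$. So we can choose $e_k=\xi_kv_0+kw$ with $\xi_k\ge k^2$ and $p(e_k)\le i(e_k)+1/k$ for all $i\in F$. For $j\in\Delta(e_k+z)$ and $i\in F$,
$$j(z)\ge p(e_k+z)-p(e_k)\ge i(z)-1/k .$$

(iii) Choose $v_m$ from the sequence $(e_k^++z^+)$ for even $m$, and from $(e_k^-+z^-)$ for odd $m$. Going far enough along these sequences, we can arrange that the $E$-components $\xi_mv_0+\eta_mw$ satisfy
$$\eta_{m+1}\ge4\eta_m>0,\qquad \xi_{m+1}/\eta_{m+1}\ge2\xi_m/\eta_m>0 .$$
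Let $g_m$ vanish on $W$, and put $g_m(\xi v_0+\eta w)=2\eta/\eta_m-\xi/\xi_m$. Then $g_m\to0$ and $g_m(v_m)=1$. Also $g_m(v_l)\le1/2$ for $l<m$, and $g_m(v_l)\le0$ for $l>m$. Thus (a) and (c) of Lemma 4.4 hold, and (b) follows from (i). □

*Proof of Theorem 4.1* We use Theorem 3.2 throughout.

(i) Let $Q,c,A$ be as in (H$_x$). Put $A_s(v)=(Av)(s)$ and $N=\{\nu\in V^*:\nu\le0\text{ on }Q\}$. If $c(s)=0$, then $A_s\in N$. If $c(s)>0$, then $A_s/c(s)\in\Delta+N$ by Lemma 2.2. With $\gamma$ from Lemma 4.3, define
$$B_s=c(s)\,\gamma\big(A_s/c(s)\big)\ \text{ if }c(s)>0,\qquad B_s=0\ \text{ if }c(s)=0 .$$
Since $\gamma$ is continuous and bounded, $s\mapsto B_s$ is continuous. We have $B_s\le c(s)p$ and $A_s-B_s\in N$ for all $s$. So $(Bv)(s)=B_s(v)$ defines the required operator.

(ii) There are three cases.

*Case 1: $\dim X=\infty$.* Choose $x$ and $v\in V$ with $p(v)+p(-v)=1$. Write $V=\mathbb Rv\oplus\mathbb Ru\oplus Y$, with $u\ne0$ and $Y$ closed. By the Josefson–Nissenzweig theorem [9, Chap. XII], there is a weak-star null sequence $(f_m)$ of unit vectors in $Y^*$. Take $u_m\in Y$ with $\|u_m\|\le2$ and $f_m(u_m)=1$. Passing to a subsequence, we may assume that
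$$|f_m(u_l)|\le\tfrac18\ \ (l<m),\qquad |f_m(u_l)-f_m(u_{l'})|\le\tfrac18\ \ (l,l'>m).$$
Put $w_m=u_{2m}-u_{2m-1}$ and $g_m=f_{2m}/f_{2m}(w_m)$. Then $(g_m)$ is weak-star null, $g_m(w_m)=1$, and $|g_m(w_l)|\le2/7$ for $l\ne m$. Extend $g_m$ by zero on $u$ and $v$.

Multiply $u$ and all $w_m$ by one small positive constant, and divide all $g_m$ by it, so that $p(\pm(u+w_m))\le1/8$. Let $h(u)=1$, with $h=0$ on $\mathbb Rv\oplus Y$, and put $v_m=(-1)^mv+u+w_m$. Every $j\in\Delta(v_m)$ satisfies
$$j((-1)^mv)\ge p((-1)^mv)-\tfrac14 .$$
Lemma 4.4 now applies with $E=\{0\}$, $\beta=p(v)-1/4$ and $\alpha=p(v)-3/4$.

*Case 2: $5\le\dim X<\infty$.* For some $x$, the set $\Delta$ has a face $F_0$ with $1\le\dim F_0\le d-2$, where $d=\dim V\ge4$. Let $j_0$ be a relative interior point of $F_0$. It is not an interior point of $\Delta$, so $F_0\subset\Delta(v_0)$ for some $v_0\ne0$. Nor is $j_0$ interior to $\Delta(v_0)$ within the hyperplane $\{j:j(v_0)=p(v_0)\}$. A second supporting functional therefore gives $w$, independent of $v_0$, with $F_0\subset F=F(v_0,w)$.

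Choose $v$ whose values on $F$ fill an interval $[\mu,\mu+1]$. Then $v\notin E$. Since $d\ge4$, we can choose $u$ so that $v_0,w,v,u$ are independent and $|j(u)|\le1/8$ on $\Delta$. Let $W$ be a complement of $E$ containing $u$ and $v$. Let $h(u)=1$, with $h=0$ on $E+\mathbb Rv$.

For the sequence $(e_k)$ of Lemma 4.5(ii) and $k\ge8$, we have
$$j(v)\ge\mu+\tfrac58\ \text{ on }\Delta(e_k+u+v),\qquad j(v)\le\mu+\tfrac38\ \text{ on }\Delta(e_k+u-v).$$
Lemma 4.5(iii) applies with $z^\pm=u\pm v$.

*Case 3: $\dim X=4$.* For some $x$, the set $\Delta$ does not have continuous chords. Thus there are $j_k\to j$ in $\Delta$, a nonzero $\rho\in V^*$ and $\theta<1$ such that $j+\rho\in\Delta$, while $j_k+t\rho\notin\Delta$ for all $t>\theta$.

Let $E=\ker\rho$, a plane in $V$, and choose $v$ with $\rho(v)=1$. On $\Delta'=\{i|_E:i\in\Delta\}$, consider the concave upper semicontinuous function
$$\tau(b')=\max\{i(v):i\in\Delta,\ i|_E=b'\}.$$
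Put $b=j|_E$. Then $\tau(j_k|_E)\le j_k(v)+\theta$, while $\tau(b)\ge j(v)+1$. Hence there are $\alpha<\tau(b)$ and $b_k\to b$ in $\Delta'$ with $\tau(b_k)<\alpha$. By upper semicontinuity, we may take each $b_k$ in the relative interior of $\Delta'$.

Let $-e_k\in E$ be a supergradient of $\tau$ at $b_k$, and let $i_k\in\Delta$ attain the maximum defining $\tau(b_k)$. Then
$$i_k\in\Delta(e_k+v),\qquad (b_k-b)(e_k)\ge\tau(b)-\alpha>0. \tag{6}$$
It follows that $\|e_k\|\to\infty$. Along a subsequence, $e_k/\|e_k\|\to v_0\in E$, and the first relation in (6) gives $b(v_0)=p(v_0)$.

Complete $v_0$ to a basis $v_0,w$ of $E$, and write $e_k=\xi_kv_0+\eta_kw$. Then $\xi_k\to+\infty$ and $\eta_k/\xi_k\to0$. Since $(b_k-b)(v_0)\le0$, the second relation in (6) forces $|\eta_k|\to\infty$. After passing to a subsequence and changing the sign of $w$ if necessary, $(e_k)$ is steep.

By Lemma 4.5(i), the common restriction to $E$ of the elements of $F(v_0,w)$ is $b$. Hence $F(v_0,w)=\{i\in\Delta:i|_E=b\}$. Lemma 4.5(ii) gives a steep sequence $(e_k^+)$ with
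$$i(v)\ge\tau(b)-1/k\quad\text{for }i\in\Delta(e_k^++v).$$
Put $e_k^-=2e_k$. For $i\in\Delta(e_k^-+v)$, we have $(i-i_k)(2e_k+v)\ge0$ and $(i-i_k)(2e_k+2v)\le0$. Therefore $i(v)\le i_k(v)<\alpha$. Lemma 4.5(iii) applies with $z^\pm=v$, $h=\rho$ and any $\beta\in(\alpha,\tau(b))$.

(iii) This is the usual Hahn–Banach induction, with interpolation in place of suprema, as in [1]. Let $Q,c,A$ be as in (H$_x$), and consider the convex cone
$$\Gamma=\{(v-q,\ tc-Aq):v\in V,\ t\ge p(v),\ q\in Q\}.$$
Call a linear mapping $B$ on a subspace $E\subset V$ *admissible* if $Be\le z$ whenever $e\in E$ and $(e,z)\in\Gamma$. The hypothesis on $A$ shows that the zero mapping on $\{0\}$ is admissible.

Let $B$ be admissible on a finite dimensional subspace $E$, and let $u\in V\setminus E$. The sets
$$\{Be-z:e\in E,\ (e-u,z)\in\Gamma\},\qquad\{z-Be:e\in E,\ (e+u,z)\in\Gamma\}$$
are nonempty and separable. Since $\Gamma$ is closed under addition, every element of the first is below every element of the second. Seever's theorem, applied to countable dense subsets, gives an element between them. Taking this element as $Bu$ extends $B$ admissibly to $E+\mathbb Ru$.

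By induction we get an admissible $B$ on a dense subspace $V_0$ of $V$. It satisfies $-p(-v)c\le Bv\le p(v)c$, so it extends continuously to $V$ with the same bounds. For $q\in Q$, choose $v_m\in V_0$ with $v_m\to-q$. Admissibility gives $Bv_m\le p(v_m+q)c-Aq$, and in the limit $Aq\le Bq$. □

**Remark 4.6** Nonsmooth tame spaces exist in every finite dimension $n\ge2$. For example, take as dual ball the part of the Euclidean unit ball where $|j_1|\le1/2$. Its proper faces have dimension $0$ or $n-1$.

On the other hand, $\mathbb R^4$ with the norm
$$|x_1|+\max\big\{|x_2|,(x_3^2+x_4^2)^{1/2}\big\}$$
is not tame. At $x=(1,0,0,0)$, the set $J(x)$ is a double cone over a disc. Fix a segment joining a point of the rim to an apex. The chords parallel to it through nearby points of the rim are single points.

**Remark 4.7** Separability cannot be dropped from Theorem 4.1(iii). The space $S=\beta\mathbb N\setminus\mathbb N$ is an F-space for which $\mathcal C(S)$ is not Dedekind complete [10]. So there are nonempty sets $\mathcal L\le\mathcal U$ in its unit ball with no element between them. Give $X=\mathbb R^2\times\ell_1(\mathcal L)\times\ell_1(\mathcal U)$ the norm
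$$\|(s,t,\lambda,\mu)\|=\max\{|s|+|t|,\ \|\lambda\|+\|\mu\|\}.$$
At $x=(1,0,0,0)$ we may take $V=\{s=0\}$, and then $p=|t|$. Put
$$Q=\{\lambda\ge0,\ \mu\ge0,\ t=\|\lambda\|-\|\mu\|\},\qquad A(t,\lambda,\mu)=\sum_{f\in\mathcal L}\lambda_ff-\sum_{g\in\mathcal U}\mu_gg .$$
Then $A\le p\,\mathbf 1$ on $Q$. An operator $B$ as in (H$_x$) would have the form $B(t,\lambda,\mu)=tz$ with $\mathcal L\le z\le\mathcal U$, which is impossible.

We close with a comparison to the classical converses of the Hahn–Banach theorem. In [5,16], and in the extension theory of [3,13], the dominating function or the norm may be chosen to produce a counterexample, as in Remark 4.7. In Theorems 3.1(ii) and 4.1(ii) the norm is prescribed, and only the cone and the operator vary. Theorems 3.1(i) and 4.1(i) show that the restrictions on $X$ in these two converses are necessary. Two situations are not classified here: infinite dimensional range spaces that have strict interpolation but are not Banach lattices, and nonseparable nonsmooth $X$ paired with $\mathcal C(S)$ for a general F-space $S$.

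## References

1. Abramovich, Y.A., Wickstead, A.W.: The regularity of order bounded operators into $C(K)$. II. Quart. J. Math. Oxford **44**, 257–270 (1993)
2. Aliprantis, C.D., Tourky, R.: Cones and Duality. American Mathematical Society, Providence (2007)
3. Avilés, A., Cabello Sánchez, F., Castillo, J.M.F., González, M., Moreno, Y.: Separably Injective Banach Spaces. Lecture Notes in Mathematics, vol. 2132. Springer, Cham (2016)
4. Bianchi, M., Hadjisavvas, N., Schaible, S.: Exceptional families of elements for variational inequalities in Banach spaces. J. Optim. Theory Appl. **129**, 23–31 (2006)
5. Bonnice, W.E., Silverman, R.J.: The Hahn–Banach extension and the least upper bound properties are equivalent. Proc. Am. Math. Soc. **18**, 843–849 (1967)
6. Brown, A.L.: Best $n$-dimensional approximation to sets of functions. Proc. Lond. Math. Soc. **14**, 577–594 (1964)
7. Chen, G.Y., Yang, X.Q.: The vector complementary problem and its equivalences with the weak minimal element in ordered spaces. J. Math. Anal. Appl. **153**, 136–158 (1990)
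8. Chiang, Y.: Vectorial exceptional families of elements. J. Glob. Optim. **47**, 53–62 (2010)
9. Diestel, J.: Sequences and Series in Banach Spaces. Springer, New York (1984)
10. Gillman, L., Jerison, M.: Rings of Continuous Functions. Van Nostrand, Princeton (1960)
11. Isac, G., Bulavski, V., Kalashnikov, V.: Exceptional families, topological degree and complementarity problems. J. Glob. Optim. **10**, 207–225 (1997)
12. Kusraev, A.G., Kutateladze, S.S.: Subdifferentials: Theory and Applications. Kluwer, Dordrecht (1995)
13. Lindenstrauss, J.: Extension of compact operators. Mem. Am. Math. Soc. **48** (1964)
14. Seever, G.L.: Measures on F-spaces. Trans. Am. Math. Soc. **133**, 267–280 (1968)
15. Smith, T.E.: A solution condition for complementarity problems: with an application to spatial price equilibrium. Appl. Math. Comput. **15**, 61–69 (1984)
16. To, T.-O.: The equivalence of the least upper bound property and the Hahn–Banach extension property in ordered linear spaces. Proc. Am. Math. Soc. **30**, 287–295 (1971)
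17. Yang, X.Q.: Vector complementarity and minimal element problems. J. Optim. Theory Appl. **77**, 483–495 (1993)
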